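# High-Dimensional MVDR Beamforming with the Desired Signal in the Training Data: Optimal Rates for Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—A minimum variance distortionless response (MVDR) beamformer trained on snapshots that contain the desired signal tends to cancel that signal. The spiked-model beamformer of Yang, McKay and Couillet is asymptotically the best of a class of eigenvalue shrinkage rules for this situation. In general, however, it does not reach the optimal output power, and it has no guarantee as the signal-to-noise ratio (SNR) grows. We determine the smallest loss in signal-to-interference-plus-noise ratio (SINR) that any beamformer can guarantee. The setting is a uniform linear array of $N\ge 2K+1$ sensors with known look direction, white Gaussian noise of known power, and independent Gaussian sources, of which at most $K$ are interferers of arbitrary power. Suppose there are $n$ snapshots and the interferers are at least $\Delta/N$ from the look direction in spatial frequency, $0\le\Delta\le1$. In probability, and up to factors depending only on $K$, the minimax loss is

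$$\min\Big\{1,\ \frac{\lambda}{n},\ \frac{\lambda^{1/2-1/(4K)}}{\sqrt n}\Big\},\qquad \lambda=\min\{1+\mathrm{SNR},\ \Delta^{-4K}\}.$$

This rate does not involve $N$. A single beamformer, defined by a nonconvex fit, attains it without knowing the SNR or $\Delta$. For fixed $\Delta>0$ its loss is $O(1/n)$ at every SNR. For $\Delta=0$, a vanishing worst-case loss is possible exactly when $n\gg(1+\mathrm{SNR})^{1-1/(2K)}$.

**Index Terms**—MVDR beamforming, signal cancellation, spiked covariance model, minimax rates.

## I. INTRODUCTION

An adaptive array should pass a signal of interest (SoI) and reject interference from unknown directions. The MVDR beamformer [2] does this with the largest possible SINR, but its weights depend on a covariance matrix that has to be learned from snapshots. In communications and passive sensing, the SoI cannot be switched off while these snapshots are collected.

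Two difficulties follow. The first is dimension: sample matrix inversion needs a number of snapshots proportional to the number of sensors [3]. The second is signal cancellation: when the SoI is present, this requirement is further multiplied by roughly the optimal SINR [4], [5].

Eigenspace methods [5], [6] and diagonal loading [7] reduce these effects. Yang, McKay and Couillet [1] considered a uniform linear array (ULA) with a fixed number of sources, with the SoI present and $N/n\to c$. Assuming distinct spike eigenvalues above the phase transition, they found the shrinkage of the leading sample eigenvalues that asymptotically minimizes the output power, and they estimated it consistently. Wider classes of spectral shrinkage have since been optimized for detection and regression [8], [9]. Rules of this type make no use of the array geometry, and we show in Section IV that they cannot avoid signal cancellation.

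Other methods do use the geometry. Toeplitz covariance estimates have long been applied to beamforming [10], and diagonal averaging is accurate in operator norm [11], [12]. These error bounds scale with the largest eigenvalue, so they deteriorate as the SNR grows. Covariance reconstruction [13] removes the SoI by discarding a prescribed sector around it. The closest optimality result is due to Cheng, Chen and Song [14]. For *signal-free* training on a ULA, with $N$ fixed and $n\to\infty$, they identify the exact coefficient of the $1/n$ local minimax loss at each regular configuration of interferers.

Here we keep the signal model of [1] and optimize over all beamformers. We give a finite-sample bound on the excess output power that needs no condition on the spikes or on $N/n$, and that stays bounded as the SNR tends to infinity (Theorem 1). It yields the SINR rate displayed in the abstract (Theorem 2), which no beamformer can improve (Theorem 3). To our knowledge, the minimax cost of having the SoI in the training data was not previously known. In particular, the required number of snapshots grows sublinearly in the SNR, and only as its square root when there is one interferer.

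Several tools are borrowed. We use spatial smoothing [15] and weighted covariance matching [16], and we select the most favorable member of a confidence set, as in [17]. The averaging of annihilating polynomials in Lemma 3 follows an idea in [18]. The lower bound matches moments of clustered atoms, as is done for finite mixtures [19] and super-resolution [20]. The beamformer requires a nonconvex search over $2K+1$ real parameters, and we claim neither an efficient implementation nor sharp constants.

## II. BACKGROUND

### A. Array model and the optimal beamformer

A ULA with $N$ sensors records the snapshots

$$\mathbf x(j)=\sum_{i=1}^m\sqrt{p_i}\,\mathbf a(\omega_i)z_i(j)+\mathbf n(j),\qquad j=1,\dots,n,$$

where $\mathbf a(\omega)=N^{-1/2}(e^{\jmath l\omega})_{l=0}^{N-1}$. At half-wavelength spacing, a source at angle $\theta_i$ has $\omega_i=\pi\sin\theta_i$. The variables $z_i(j)\sim\mathcal{CN}(0,1)$ and $\mathbf n(j)\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ are all independent. Source 1 is the SoI, and the other $K=m-1$ sources are interferers. Interferer powers may vanish and frequencies may coincide.

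As in [1], the quantities $\omega_1$, $\sigma^2$ and $m$ are known. After multiplying sensor $l$ by $e^{-\jmath l\omega_1}/\sigma$, we may take $\omega_1=0$, $\sigma^2=1$ and $\omega_i\in(-\pi,\pi]$. Write $\mathbf a=\mathbf a(0)$ and note that

$$\|\mathbf a(\omega)-\mathbf a\|\le N|\omega|. \tag{1}$$

A *scene* is a pair $\mathcal S=(p,\mu)$. Here $p=p_1$ is the SNR, and $\mu$ is the measure with mass $p_i$ at $\omega_i$ for $i=2,\dots,m$. The interference-plus-noise and total covariance matrices are

$$\mathbf R=\mathbf I+\int\mathbf a(\omega)\mathbf a^H(\omega)\,d\mu,\qquad \mathbf C_N=\mathbf R+p\,\mathbf a\mathbf a^H .$$

Let $\gamma=(\mathbf a^H\mathbf R^{-1}\mathbf a)^{-1}\ge1$. Subject to $\mathbf h^H\mathbf a=1$, the output power $\rho(\mathbf h)=\mathbf h^H\mathbf C_N\mathbf h$ is minimized by $\mathbf h_{\rm MVDR}=\gamma\mathbf R^{-1}\mathbf a$. The minimum is $\rho_{\min}=p+\gamma$, and $\|\mathbf h_{\rm MVDR}\|^2\le\gamma$. Every $\mathbf h$ obeying the constraint satisfies

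$$\rho(\mathbf h)-\rho_{\min}=\mathbf h^H\mathbf R\mathbf h-\gamma=(\mathbf h-\mathbf h_{\rm MVDR})^H\mathbf R(\mathbf h-\mathbf h_{\rm MVDR}). \tag{2}$$

Its SINR is $p/(\mathbf h^H\mathbf R\mathbf h)$, so its *SINR loss* is

$$\ell(\mathbf h)=1-\frac{\mathrm{SINR}(\mathbf h)}{\mathrm{SINR}(\mathbf h_{\rm MVDR})}=\frac{X(\mathbf h)}{1+X(\mathbf h)},\qquad X(\mathbf h)=\frac{\rho(\mathbf h)-\rho_{\min}}{\gamma}. \tag{3}$$

The SINR is invariant to scaling, so we normalize all beamformers by $\mathbf h^H\mathbf a=1$.

### B. Sample-based beamforming with the spiked model

Write $\mathbf C_N=\mathbf I+\sum_{i=1}^m t_i\mathbf v_i\mathbf v_i^H$ with orthonormal $\mathbf v_i$. The beamformers in [1] are proportional to $(\mathbf I+\sum_{i=1}^m w_i\mathbf u_i\mathbf u_i^H)\mathbf a$, where the $\mathbf u_i$ are the leading sample eigenvectors. For $c_N=N/n\to c$ and bounded spikes $t_1>\dots>t_m>\sqrt c$, Theorems 1–3 of [1] give a deterministic equivalent of $\rho$, its minimum $\bar\rho^*$ over the weights, and data-driven weights that attain it.

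This leaves two questions. First, $\bar\rho^*$ generally exceeds $\rho_{\min}$ (Section IV-A). Second, the denominator in (3) is $\gamma$ and not $\rho_{\min}=p+\gamma$. Hence even $\rho/\rho_{\min}=1+O(1/n)$ gives no control of the SINR once $p/\gamma$ exceeds $n$.

## III. BEAMFORMER DESIGN AND OPTIMAL RATES

**Assumption 1.** The snapshots follow the model of Section II-A, with $K\ge1$ and $N\ge2K+1$.

Throughout, $A\lesssim B$ means that $A\le\kappa B$ for a constant $\kappa$ depending only on $K$.

### A. A test of fit whose threshold does not depend on $N$

Set

$$k=2K+1,\quad s=\max\{1,\lfloor N/(2k)\rfloor\},\quad M=ks,\quad L=N-M+1 .$$

Then $M\le N\le4ks$ and $M\le kL$. Let $\mathbf x_r(j)$ hold entries $r,\dots,r+M-1$ of $\mathbf x(j)$, and define the smoothed sample covariance matrix

$$\bar{\mathbf S}=\frac1{nL}\sum_{j=1}^n\sum_{r=0}^{L-1}\mathbf x_r(j)\mathbf x_r^H(j).$$

Its mean is $\mathbf C_M$, the leading $M\times M$ block of the Toeplitz matrix $\mathbf C_N$.

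We regard vectors as sequences $(v_l)_{l\ge0}$ padded with zeros, and measure their roughness by

$$|\mathbf v|_W^2=s^2\sum_{l\ge1,\ \ l\not\equiv0,\,N\ (\mathrm{mod}\ s)}|v_l-v_{l-1}|^2 .$$

Let $\mathbf W$ be the matrix of this quadratic form on $\mathbb C^M$. The misfit of a candidate scene, computed with its own $\mathbf C_M$, is

$$D(\mathcal S)=\big\|\mathbf C_M^{-1/2}(\bar{\mathbf S}-\mathbf C_M)(\mathbf C_M+\mathbf W)^{-1/2}\big\|_F .$$

Fix a confidence parameter $q\ge2$ and put $\epsilon=13mq/\sqrt n$. A scene is *accepted* if $D(\mathcal S)\le\epsilon$.

**Lemma 1.** Under Assumption 1, the true scene is accepted with probability at least $1-e^{-q}$.

*Proof:* See Appendix A.

### B. Clearance and proposed algorithm

At high SNR, accepted scenes can have very different MVDR weights, because the SoI masks the interference close to it. We therefore prefer scenes with little interference there. Define the *clearance* of a scene by

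$$\delta(\mathcal S)=\max\big\{\delta\in(0,1]:\ \delta^{2K+1}\mu(\{N|\omega|<\delta\})\le\epsilon\big\}. \tag{4}$$

The maximum exists because the left side of the constraint is nondecreasing, is left-continuous, and tends to zero with $\delta$.

> **Algorithm 1** Maximum-clearance MVDR beamformer
>
> 1. Compute $\bar{\mathbf S}$.
> 2. Among the accepted scenes with at most $K$ interferers, select one whose clearance is at least half the supremum of their clearances.
> 3. Output its MVDR weight $\hat{\mathbf h}$. If no scene is accepted, output $\hat{\mathbf h}=\mathbf a$.

Apart from $q$, the inputs are the same as in [1]. The bounds below hold on the event of Lemma 1, for every choice allowed in step 2.

### C. Output power and SINR

**Theorem 1.** [Excess output power] Let Assumption 1 hold. There is $\epsilon_0\in(0,1]$, depending only on $K$, with the following property. If $\epsilon\le\epsilon_0$, then for every true scene $\mathcal S$, with probability at least $1-e^{-q}$,

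$$\rho(\hat{\mathbf h})-\rho_{\min}\ \lesssim\ \epsilon^2\min\big\{\rho_{\min},\ \delta(\mathcal S)^{-4K}\big\}. \tag{5}$$

*Proof:* See Appendix B.

The second term in (5) does not depend on the SNR, and this is what controls signal cancellation. Say that a scene is *$\Delta$-separated*, for $\Delta\in[0,1]$, if $N|\omega_i|\ge\Delta$ for every interferer of positive power. Every scene is $0$-separated, and the spacing between interferers is never restricted. With $0^{-4K}=\infty$, put

$$\lambda=\min\{1+p,\ \Delta^{-4K}\},\qquad \Psi_n(\lambda)=\min\Big\{1,\ \frac\lambda n,\ \frac{\lambda^{1/2-1/(4K)}}{\sqrt n}\Big\}.$$

**Theorem 2.** [SINR loss] Let Assumption 1 hold. For every $n\ge1$ and every $\Delta$-separated scene with SNR $p$, with probability at least $1-e^{-q}$,

$$\ell(\hat{\mathbf h})\lesssim q^2\,\Psi_n(\lambda).$$

*Proof:* See Appendix C.

### D. Optimality among all beamformers

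**Theorem 3.** [Converse] Let Assumption 1 hold, and let $n\ge1$, $p>0$ and $\Delta\in[0,1]$. There are two $\Delta$-separated scenes with SNR $p$ such that every measurable beamformer $\mathbf h$ satisfies

$$\ell(\mathbf h)\gtrsim\Psi_n(\lambda)$$

with probability at least $1/3$ under one of them. This holds even if $\mathbf h$ uses $p$ and $\Delta$.

*Proof:* See Appendix D.

Take $q=2$. Theorems 2 and 3 show that the minimax $3/4$-quantile of the loss, over $\Delta$-separated scenes with SNR $p$, is of order $\Psi_n(\lambda)$. There are three regimes.

| Number of snapshots | Order of the minimax loss |
|---|---|
| $n\le\lambda^{1-1/(2K)}$ | $1$ |
| $\lambda^{1-1/(2K)}\le n\le\lambda^{1+1/(2K)}$ | $\big(\lambda^{1-1/(2K)}/n\big)^{1/2}$ |
| $n\ge\lambda^{1+1/(2K)}$ | $\lambda/n$ |

**Remark 1.** If the interferers stay a fixed fraction of a beamwidth from the SoI, then $\lambda$ is bounded and the loss is $O(1/n)$, uniformly in $N$ and in all source powers. The slower rates come from interferers deep inside the main lobe.

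**Remark 2.** For $n\ge3$, the choice $q=2\log n$ gives $\mathbb E\,\ell(\hat{\mathbf h})\lesssim\Psi_n(\lambda)\log^2n$. The minimax *mean* loss is therefore determined here only up to a factor $\log^2n$.

## IV. COMPARISON WITH SHRINKAGE BEAMFORMERS

### A. Output power in the proportional regime

Put $\alpha_i=|\mathbf v_i^H\mathbf a|^2/t_i^2$. In the notation of [1, Appendix B], $1/\bar\rho^*=\sum_ie_i^2/a_i+f^2/d$. Substituting the definitions given there yields

$$\sum_i\frac{e_i^2}{a_i}=\frac1{\rho_{\min}}-c_N\sum_i\frac{\alpha_i}{1+t_i},\qquad f=c_N\sum_i\alpha_i,\qquad d=c_N\sum_i\alpha_i(1+t_i).$$

Hence

$$\frac1{\rho_{\min}}-\frac1{\bar\rho^*}=c_N\left[\sum_i\frac{\alpha_i}{1+t_i}-\frac{(\sum_i\alpha_i)^2}{\sum_i\alpha_i(1+t_i)}\right].$$

By the Cauchy–Schwarz inequality, this is positive unless $\mathbf a$ is an eigenvector of $\mathbf C_N$, in which case the matched filter $\mathbf a$ is already optimal. The gap has a positive limit, for example, when there is one interferer, the powers are fixed, and $N\omega_2$ is fixed in $(0,2\pi)$.

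In contrast, Theorem 1 with $q=2\log n$ and the Borel–Cantelli lemma give $\rho(\hat{\mathbf h})/\rho_{\min}=1+O(n^{-1}\log^2n)$ almost surely. The spikes may be repeated, subcritical or unbounded.

### B. Behavior at high SNR

Let $\mathbf U=2\mathbf a\mathbf a^H-\mathbf I$, a unitary matrix that fixes $\mathbf a$. Call a beamformer *reflection equivariant* if applying $\mathbf U$ to all snapshots replaces $\mathbf h$ by $\mathbf U\mathbf h$. This class contains every rule proportional to $\sum_{i=1}^N\eta_i\mathbf u_i\mathbf u_i^H\mathbf a$ in which the $\eta_i$ depend on the sample eigenvalues and the moduli $|\mathbf u_l^H\mathbf a|$. In particular, it contains the beamformer of [1] and diagonal loading.

**Proposition 1.** For every scene, every reflection equivariant beamformer satisfies

$$\mathbb P\{\mathrm{SINR}(\mathbf h)\le\mathrm{SINR}(\mathbf a)\}\ \ge\ \frac12-\sqrt{\frac{n(\rho(\mathbf a)-\rho_{\min})}{2\rho_{\min}}}.$$

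*Proof:* See Appendix E.

By (2), $\rho(\mathbf a)-\rho_{\min}$ does not depend on $p$, while $\rho_{\min}\ge p$. For bounded interferer powers and $p\gg n$, such a rule therefore fails to beat the matched filter with probability at least $1/2-o(1)$. On the same scenes, Algorithm 1 has loss $O(1/n)$ in probability whenever $\Delta$ is bounded away from zero.

## V. CONCLUSION

For a ULA with a fixed number of independent Gaussian sources in white noise of known power, we have found the order, in probability, of the minimax SINR loss when the training data contain the SoI. It depends on the SNR and on the distance to the nearest interferer only through $\lambda$, and it does not depend on the number of sensors.

The analysis assumes a calibrated array and an exact look direction. Relaxing these assumptions, finding the sharp dependence on $K$, and replacing the search in Algorithm 1 by a fast procedure are left open.

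## APPENDIX A: PROOF OF LEMMA 1

Fix $\mathbf v\in\mathbb C^M$ and consider one snapshot. Put $y_r=\mathbf v^H\mathbf x_r$. By Wick's formula for circular Gaussian variables, the total variance of $L^{-1}\sum_r\mathbf C_M^{-1/2}\mathbf x_r\overline{y_r}$ equals

$$L^{-2}\,\mathbb E\Big\|\sum_r\mathbf C_M^{-1/2}\mathbf x_r\overline{y'_r}\Big\|^2,$$

where $(y'_r)$ is an independent copy of $(y_r)$.

Let $\mathbf a_M(\omega)$ hold the first $M$ entries of $\mathbf a(\omega)$. We have $p_i\mathbf a_M^H(\omega_i)\mathbf C_M^{-1}\mathbf a_M(\omega_i)\le1$ and $\mathbf C_M^{-1}\preceq\mathbf I$. Separating the sources from the noise gives, for deterministic $\boldsymbol\zeta\in\mathbb C^L$,

$$\mathbb E\Big\|\sum_r\zeta_r\mathbf C_M^{-1/2}\mathbf x_r\Big\|^2\le\sum_{i=1}^m\Big|\sum_r\zeta_re^{\jmath r\omega_i}\Big|^2+M\|\boldsymbol\zeta\|^2\le(mL+M)\|\boldsymbol\zeta\|^2 .$$

Apply this conditionally with $\zeta_r=\overline{y'_r}$, and average over the independent snapshots. Since $m+M/L\le3m$,

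$$\mathbb E\|\mathbf C_M^{-1/2}(\bar{\mathbf S}-\mathbf C_M)\mathbf v\|^2\le\frac{3m}n\,\mathbf v^H\mathbf C_M\mathbf v .$$

Summing over the columns $\mathbf v$ of $(\mathbf C_M+\mathbf W)^{-1/2}$ yields

$$\mathbb ED^2\le\frac{3m}n\operatorname{tr}\big[\mathbf C_M(\mathbf C_M+\mathbf W)^{-1}\big]\le\frac{3m}n\big(m+\operatorname{tr}(\mathbf I+\mathbf W)^{-1}\big).$$

The matrix $\mathbf W$ is $s^2$ times a direct sum of at most $2k$ path Laplacians, each of some size $s'\le s$. One such summand of $\mathbf W$ has eigenvalues $4s^2\sin^2(\pi d/(2s'))\ge4d^2$ for $0\le d<s'$. Thus

$$\operatorname{tr}(\mathbf I+\mathbf W)^{-1}\le2k(1+\pi^2/24)\le6m,\qquad \mathbb ED^2\le21m^2/n .$$

Gaussian hypercontractivity [21, Ch. 5] states that $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ and any real polynomial $f$ of degree at most two in Gaussian variables. Since $D^2$ is a sum of squares of such polynomials, Minkowski's inequality in $L^{q/2}$ gives $\|D\|_{L^q}\le q\sqrt{21}\,m/\sqrt n$. Markov's inequality and $e\sqrt{21}<13$ complete the proof. ∎

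## APPENDIX B: PROOF OF THEOREM 1

Identify a finitely supported sequence $\mathbf v$ with the polynomial $\sum_lv_lz^l$. The norm of a polynomial is the Euclidean norm of its coefficients. Define the *response*

$$\mathbf v[\omega]=N^{-1/2}\sum_lv_le^{-\jmath l\omega},$$

which equals $\mathbf a^H(\omega)\mathbf v$ when $\mathbf v\in\mathbb C^N$. We need three deterministic lemmas. The first moves a filter onto the subarray.

**Lemma 2.** Fix $k$ frequencies, not necessarily distinct. For each $\mathbf v$ of degree less than $4ks$, there is $\tilde{\mathbf v}\in\mathbb C^M$ with the same response at these frequencies and with $\|\tilde{\mathbf v}\|\lesssim\|\mathbf v\|$ and $|\tilde{\mathbf v}|_W\lesssim|\mathbf v|_W$.

*Proof:* Write $\mathbf v=\sum_{r<4k}z^{rs}V_r(z)$ with $\deg V_r<s$. Let $Q(w)$ be the product of $w-e^{-\jmath s\omega}$ over the $k$ frequencies, and let $\sum_{d<k}c_{rd}w^d$ be the remainder of $w^r$ modulo $Q$. Each $c_{rd}$ is a fixed polynomial in $k$ numbers of modulus one, so $|c_{rd}|\lesssim1$. Put

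$$\tilde{\mathbf v}=\sum_{d<k}z^{ds}\sum_{r<4k}c_{rd}V_r(z).$$

The responses agree because $Q(z^s)$ divides $\mathbf v-\tilde{\mathbf v}$. Each of $\|\cdot\|^2$ and $|\cdot|_W^2$ is obtained by applying one positive semidefinite form to every block of length $s$ and summing. Both bounds therefore follow from the triangle inequality. ∎

The second lemma shows that MVDR weights are smooth across the aperture, whatever the interference.

**Lemma 3.** The MVDR weight $\mathbf h$ of any scene satisfies $|\mathbf h|_W\lesssim\|\mathbf h\|$.

*Proof:* Let $J=\lfloor(N-1)/m\rfloor$, so that $J\ge1$ and $J\gtrsim N$. Define

$$\boldsymbol\phi=1-\frac1J\sum_{r=1}^J\prod_{i=1}^m\big(1-e^{\jmath r\omega_i}z^r\big).$$

This polynomial is supported on $\{1,\dots,N-1\}$ and equals $1$ at each $z_i=e^{-\jmath\omega_i}$. Expand the products. For fixed $d\ge1$, the monomials $z^{dr}$, $1\le r\le J$, are distinct, and their coefficients have modulus at most $\binom md/J$. Hence $\|\boldsymbol\phi\|\le2^m/\sqrt J\lesssim N^{-1/2}$. The polynomial $\boldsymbol\phi^\#$ with coefficients $\overline{\phi_{N-l}}$ is also supported on $\{1,\dots,N-1\}$, has the same norm, and equals $z_i^N$ at each $z_i$.

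The vector $\mathbf h=\gamma\mathbf a-(\mathbf R-\mathbf I)\mathbf h$ lies in the span of the $\mathbf a(\omega_i)$, and $1-\boldsymbol\phi$ is orthogonal to that span. Therefore $|h_0|\le\|\boldsymbol\phi\|\|\mathbf h\|$. The span is invariant under conjugate reversal, so the same bound holds for $|h_{N-1}|$.

Let $\mathbf g$ have entries $g_l=h_l-h_{l-1}$ for $1\le l\le N-1$ and zeros elsewhere. Let $\mathbf f=h_0\boldsymbol\phi-h_{N-1}\boldsymbol\phi^\#$. The polynomial $(1-z)\mathbf h=h_0+\mathbf g-h_{N-1}z^N$ agrees with $\mathbf g+\mathbf f$ at each $z_i$. Subtracting consecutive rows of $\mathbf R\mathbf h=\gamma\mathbf a$ thus gives

$$g_l+N^{-1/2}\int e^{\jmath l\omega}(\mathbf g+\mathbf f)[\omega]\,d\mu=0,\qquad1\le l\le N-1 .$$

This says that $\mathbf g+\mathbf T(\mathbf g+\mathbf f)=\mathbf 0$, where $\mathbf T\succeq\mathbf 0$ is the restriction of $\mathbf R-\mathbf I$ to these indices. Consequently

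$$\|\mathbf g\|=\|(\mathbf I+\mathbf T)^{-1}\mathbf T\mathbf f\|\le\|\mathbf f\|\le2\|\boldsymbol\phi\|^2\|\mathbf h\|\lesssim\|\mathbf h\|/N .$$

The definition of $|\cdot|_W$ omits the jump at $l=N$, so $|\mathbf h|_W\le s\|\mathbf g\|\lesssim\|\mathbf h\|$. ∎

The third lemma provides a smooth beam with prescribed nulls.

**Lemma 4.** Let $0<\delta\le1$, and fix at most $2K$ frequencies $\vartheta_i$ with $\delta/N\le|\vartheta_i|\le\pi$. There is $\boldsymbol\chi$ of degree less than $4ks$ such that $\boldsymbol\chi[0]=1$, $\boldsymbol\chi[\vartheta_i]=0$ for all $i$, and

$$\|\boldsymbol\chi\|+|\boldsymbol\chi|_W\lesssim\delta^{-2K},\qquad|\boldsymbol\chi[\omega]|\lesssim1\ \text{ for }N|\omega|\le\delta .$$

*Proof:* Put $r_i=\min\{s,\lfloor\pi/|\vartheta_i|\rfloor\}$ and $\zeta_i=e^{-\jmath r_i\vartheta_i}$. Since $\min\{s|\vartheta_i|,\pi/2\}\le r_i|\vartheta_i|\le\pi$ and $s\gtrsim N$, we have $|1-\zeta_i|\gtrsim\delta$. Define

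$$\boldsymbol\chi=P(z)\prod_i\frac{z^{r_i}-\zeta_i}{1-\zeta_i},\qquad P(z)=\sqrt N\Big(\frac1s\sum_{l=0}^{s-1}z^l\Big)^2 .$$

The degree is less than $(2K+2)s$, and the responses at $0$ and at the $\vartheta_i$ are as required.

We have $\|P\|\le\sqrt{N/s}$ and $s\|(1-z)P\|\le2\sqrt{N/s}$. Each further factor multiplies these two norms by at most $2/|1-\zeta_i|\lesssim1/\delta$. Since $|\boldsymbol\chi|_W\le s\|(1-z)\boldsymbol\chi\|$, the first bound follows.

If $z=e^{-\jmath\omega}$ with $N|\omega|\le\delta$, then $|P(z)|\le\sqrt N$, and each further factor differs from $1$ by at most $s|\omega|/|1-\zeta_i|\lesssim1$. This gives the second bound. ∎

We now prove the theorem. Work on the event that the true scene $\mathcal S=(p,\mu)$ is accepted, and let $\mathcal S'=(p',\mu')$ be the selected scene. Primes denote quantities belonging to $\mathcal S'$. Let $\mathbf h$ and $\mathbf h'=\hat{\mathbf h}$ be the two MVDR weights, and put

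$$\mathbf e=\mathbf h'-\mathbf h,\qquad E^2=\mathbf e^H\mathbf R\mathbf e+\mathbf e^H\mathbf R'\mathbf e .$$

Then $\mathbf e[0]=0$, and by (2) it suffices to bound $E^2$.

*Step 1: What acceptance implies.* For sequences of degree less than $4ks$, define

$$\Lambda(\mathbf u,\mathbf v)=\int\overline{\mathbf u[\omega]}\,\mathbf v[\omega]\,d(\mu'-\mu)+(p'-p)\overline{\mathbf u[0]}\,\mathbf v[0],$$

$$\|\mathbf v\|_\circ^2=\|\mathbf v\|^2+\int|\mathbf v[\omega]|^2d(\mu+\mu'),\qquad\|\mathbf v\|_*^2=\|\mathbf v\|_\circ^2+|\mathbf v|_W^2 .$$

Apply Lemma 2 with the frequency $0$ and the $2K$ interferer frequencies of the two scenes. The noise terms of $\mathbf C'_M$ and $\mathbf C_M$ cancel, so

$$\Lambda(\mathbf u,\mathbf v)=\tilde{\mathbf u}^H(\mathbf C'_M-\bar{\mathbf S})\tilde{\mathbf v}+\tilde{\mathbf u}^H(\bar{\mathbf S}-\mathbf C_M)\tilde{\mathbf v}.$$

Both scenes have misfit at most $\epsilon$. Therefore

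$$|\Lambda(\mathbf u,\mathbf v)|\lesssim\epsilon\Big(\|\mathbf u\|_\circ+\sqrt{p+p'}\,|\mathbf u[0]|\Big)\Big(\|\mathbf v\|_*+\sqrt{p+p'}\,|\mathbf v[0]|\Big). \tag{6}$$

On $\mathbb C^N$ we have $\Lambda(\mathbf u,\mathbf v)=\mathbf u^H(\mathbf C'_N-\mathbf C_N)\mathbf v$. The equations $\mathbf C_N\mathbf h=\rho_{\min}\mathbf a$ and $\mathbf C'_N\mathbf h'=\rho'_{\min}\mathbf a$ then give

$$\Lambda(\mathbf h,\mathbf h')=\rho'_{\min}-\rho_{\min},\qquad\Lambda(\mathbf e,\mathbf h+\mathbf h')=-E^2 . \tag{7}$$

By (2), $\mathbf h^H\mathbf R'\mathbf h\le\gamma'+E^2$ and $\mathbf h'^H\mathbf R\mathbf h'\le\gamma+E^2$. Together with Lemma 3, this yields

$$\|\mathbf e\|_\circ\le E,\qquad\|\mathbf h\|_*^2+\|\mathbf h'\|_*^2\lesssim\gamma+\gamma'+E^2 . \tag{8}$$

*Step 2: The first bound in (5).* From (6)–(8),

$$|\rho'_{\min}-\rho_{\min}|\lesssim\epsilon(\rho_{\min}+\rho'_{\min}+E^2),\qquad E^2\lesssim\epsilon^2(\rho_{\min}+\rho'_{\min}+E^2).$$

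For $\epsilon_0$ small enough, the first inequality gives $\rho'_{\min}\lesssim\rho_{\min}+E^2$. The second then gives $E^2\lesssim\epsilon^2\rho_{\min}$.

*Step 3: The second bound in (5).* Put $\delta=\delta(\mathcal S)/2$. By the selection rule, both scenes have clearance at least $\delta$. Hence

$$\nu:=(\mu+\mu')(\{N|\omega|<\delta\})\le2\epsilon\,\delta^{-2K-1}. \tag{9}$$

Take $\boldsymbol\chi$ from Lemma 4, with nulls at those interferer frequencies of either scene that satisfy $N|\omega|\ge\delta$. Then

$$\|\boldsymbol\chi\|_*^2\lesssim\delta^{-4K}+\nu\lesssim\delta^{-4K}.$$

The vector $\tilde{\boldsymbol\chi}$ of Lemma 2, padded to length $N$, obeys the distortionless constraint. Since $\gamma$ and $\gamma'$ are minima under this constraint,

$$\gamma+\gamma'\lesssim\|\boldsymbol\chi\|_\circ^2\lesssim\delta^{-4K}.$$

Both $\mathbf e$ and $\mathbf h+\mathbf h'-2\boldsymbol\chi$ have zero response at $0$. The SoI powers therefore drop out of (6), and (8) gives

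$$|\Lambda(\mathbf e,\mathbf h+\mathbf h'-2\boldsymbol\chi)|\lesssim\epsilon E(\delta^{-2K}+E).$$

Only interferers with $N|\omega|<\delta$ contribute to $\Lambda(\mathbf e,\boldsymbol\chi)$. At these, $|\mathbf e[\omega]|\le\delta E$ by (1). With (9),

$$|\Lambda(\mathbf e,\boldsymbol\chi)|\lesssim\delta E\nu\lesssim\epsilon E\delta^{-2K}.$$

Inserting both estimates in (7) gives $E^2\lesssim\epsilon E(\delta^{-2K}+E)$. For $\epsilon_0$ small enough, $E^2\lesssim\epsilon^2\delta^{-4K}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Since $\lambda\ge1$, we have $\Psi_n(\lambda)\ge1/n$. If $\epsilon>\epsilon_0$, then $q^2\Psi_n(\lambda)\gtrsim1$ and there is nothing to prove. Otherwise, work on the event of Theorem 1 and write $X=X(\hat{\mathbf h})$, so that $\ell(\hat{\mathbf h})\le\min\{1,X\}$.

A $\Delta$-separated scene has $\delta(\mathcal S)\ge\Delta$. Thus (5) and $\gamma\ge1$ give

$$X\lesssim\epsilon^2(1+\lambda/\gamma)\le2\epsilon^2\lambda . \tag{10}$$

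Put $\beta=\epsilon\lambda^{1/2-1/(4K)}$. It remains to prove $X\lesssim\beta$ when $\beta\le1$.

If $\gamma\ge\epsilon\lambda^{1/2+1/(4K)}$, the first inequality in (10) gives $X\lesssim\epsilon^2+\beta\le2\beta$.

Otherwise let $d=(\epsilon/\gamma)^{1/(2K+1)}$. Then $\lambda^{-1/(4K)}<d\le1$, and

$$\gamma d^2=\epsilon d^{1-2K}\le\beta\le1 .$$

For $N|\omega|<d/2$, inequality (1) gives $|\mathbf h_{\rm MVDR}[\omega]|\ge1-d\sqrt\gamma/2\ge1/2$. Since $\int|\mathbf h_{\rm MVDR}[\omega]|^2d\mu\le\gamma$, it follows that $\mu(\{N|\omega|<d/2\})\le4\gamma$. As $4\gamma(d/2)^{2K+1}\le\epsilon$, definition (4) shows that $\delta(\mathcal S)\ge d/2$. Theorem 1 now yields

$$X\lesssim\epsilon^2d^{-4K}/\gamma=\gamma d^2\le\beta .$$

Altogether, $\ell(\hat{\mathbf h})\lesssim\min\{1,\epsilon^2\lambda,\beta\}\lesssim q^2\Psi_n(\lambda)$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Let $\tau_l=(l-(N-1)/2)/N$ and $\mathbf A(y)=\mathbf a(y/N)\mathbf a^H(y/N)$. The entries of $\mathbf A(y)$ are $N^{-1}e^{\jmath(\tau_l-\tau_r)y}$, so $\mathbf A$ and all its derivatives have Frobenius norm at most one. Let $\mathbf b$ have entries $\jmath\tau_l/\sqrt N$. Then

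$$\mathbf A'(0)=\mathbf b\mathbf a^H+\mathbf a\mathbf b^H,\qquad\mathbf b^H\mathbf a=0,\qquad\tfrac1{16}\le\|\mathbf b\|^2\le\tfrac1{12}.$$

A strong SoI makes a perturbation along $\mathbf A'(0)$ hard to detect. For large $\lambda$ we construct two scenes that differ by a finite-difference approximation to this matrix. Below, $\delta_0,\kappa_0\in(0,1)$ are small constants depending only on $K$.

*Step 1: The two scenes.* Both have SNR $p$. Write $\boldsymbol\Gamma=\mathbf R_+-\mathbf R_-$.

*Case (a): $\lambda^{-1/(4K)}\le\delta_0$.* Put $\delta=\lambda^{-1/(4K)}$, so that $\delta\ge\Delta$. For $i=1,\dots,K$, define

$$y_i=(-1)^{i-1}i,\qquad w_i=\frac1{y_i}\prod_{1\le r\le K,\ r\ne i}\frac{r^2}{r^2-i^2}.$$

The product has sign $(-1)^{i-1}$, so $w_i>0$. The numbers $w_iy_i$ are the Lagrange weights for evaluation at $0$ from the nodes $i^2$. Hence $\sum_iw_iy_i^{2d+1}$ equals $1$ for $d=0$ and $0$ for $1\le d\le K-1$. Set

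$$\mathbf R_\pm=\mathbf I+g\sum_{i=1}^Kw_i\mathbf A(\pm\delta y_i),\qquad g=\kappa_0\min\big\{\delta^{-1}\sqrt{\lambda/n},\ \delta^{-2}\big\}.$$

All interferer frequencies satisfy $\Delta/N\le|\omega|\le K/N<\pi$. Taylor's theorem gives

$$\boldsymbol\Gamma=2g\delta\,\mathbf A'(0)+\mathbf F,\qquad\|\mathbf F\|_F\lesssim g\delta^{2K+1}. \tag{11}$$

*Case (b): $\lambda^{-1/(4K)}>\delta_0$.* Here $\Psi_n(\lambda)\lesssim1/n$. Put $\delta=1$, $g=\kappa_0/\sqrt n$, $\mathbf R_-=\mathbf I$ and $\mathbf R_+=\mathbf I+g\mathbf A(1)$. Both scenes are $1$-separated.

*Step 2: The scenes are hard to distinguish.* Their total covariance matrices satisfy $\mathbf C_\pm\succeq\mathbf B:=\mathbf I+p\mathbf a\mathbf a^H$. For one snapshot, the sum of the two Kullback–Leibler divergences is

$$\operatorname{tr}(\mathbf C_-^{-1}\boldsymbol\Gamma\mathbf C_+^{-1}\boldsymbol\Gamma)\le\|\mathbf B^{-1/2}\boldsymbol\Gamma\mathbf B^{-1/2}\|_F^2 .$$

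In case (a), (11) bounds the right side by a constant times

$$g^2\delta^2\big((1+p)^{-1}+\delta^{4K}\big)\le2g^2\delta^2/\lambda\le2\kappa_0^2/n .$$

In case (b), it is at most $g^2=\kappa_0^2/n$. By Pinsker's inequality, $\kappa_0$ can be chosen so that the two laws of the $n$ snapshots are within total variation distance $1/3$.

*Step 3: No weight suits both scenes.* Let $\mathbf h^H\mathbf a=1$, and let $X_\pm$ be the values of $X(\mathbf h)$ in the two scenes. We claim that

$$\max\{X_+,X_-\}\gtrsim\Psi_n(\lambda). \tag{12}$$

Since $\Psi_n\le1$, we may assume $X_\pm\le1/1600$. In both cases $g\delta^2\le1$, and

$$\gamma_\pm\le\mathbf a^H\mathbf R_\pm\mathbf a\lesssim1+g,\qquad\mathbf b^H\mathbf R_\pm\mathbf b\lesssim1+g\delta^2\lesssim1 . \tag{13}$$

The second estimate uses (1) and $\mathbf b^H\mathbf a=0$.

In case (a), $\|\mathbf h\|^2\le2\gamma_+\lesssim\delta^{-2}$, so $|\mathbf b^H\mathbf F\mathbf h|\lesssim g\delta^{2K}\le g\delta\,\delta_0$. Also $\mathbf b^H\mathbf A'(0)\mathbf h=\|\mathbf b\|^2\ge1/16$. For $\delta_0$ small enough, (11) gives $|\mathbf b^H\boldsymbol\Gamma\mathbf h|\ge g\delta/16$.

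In case (b), $X_-=\|\mathbf h-\mathbf a\|^2$, so $\|\mathbf h-\mathbf a\|\le1/40$. The $\tau_l$ are symmetric about zero and $|\tau_l|\le1/2$, whence

$$|\mathbf b^H\mathbf A(1)\mathbf a|=\Big(\frac1N\sum_l\tau_l\sin\tau_l\Big)\Big(\frac1N\sum_l\cos\tau_l\Big)\ge\sin(1)\|\mathbf b\|^2\ge\frac1{20}.$$

Thus $|\mathbf b^H\boldsymbol\Gamma\mathbf h|\ge g\delta/40$ in both cases.

The MVDR weights $\mathbf h_\pm$ satisfy $\mathbf b^H\mathbf R_\pm\mathbf h_\pm=0$. By the Cauchy–Schwarz inequality, (2) and (13),

$$|\mathbf b^H\boldsymbol\Gamma\mathbf h|\le\sum_\pm|\mathbf b^H\mathbf R_\pm(\mathbf h-\mathbf h_\pm)|\lesssim\sqrt{(1+g)\max\{X_+,X_-\}} .$$

Hence $\max\{X_+,X_-\}\gtrsim\min\{g^2\delta^2,g\delta^2\}$. In case (a), this minimum is at least $\kappa_0^2\min\{1,\lambda/n,\delta\sqrt{\lambda/n}\}=\kappa_0^2\Psi_n(\lambda)$. In case (b), it equals $\kappa_0^2/n$. This proves (12).

*Step 4: Conclusion.* By (3) and (12), there is $\kappa>0$, depending only on $K$, such that every realization of the data gives $\ell(\mathbf h)\ge\kappa\Psi_n(\lambda)$ in at least one of the two scenes. Call these two events $\mathcal E_+$ and $\mathcal E_-$. They cover the sample space, so Step 2 gives $\mathbb P_+(\mathcal E_+)+\mathbb P_-(\mathcal E_-)\ge2/3$. One of the two terms is at least $1/3$. ∎

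## APPENDIX E: PROOF OF PROPOSITION 1

Split a snapshot into $y=\mathbf a^H\mathbf x$ and $\mathbf w=(\mathbf I-\mathbf a\mathbf a^H)\mathbf x$, and put $\mathbf d=\mathbf a-\mathbf h_{\rm MVDR}$. The MVDR output $y-\mathbf d^H\mathbf w$ is independent of $\mathbf w$ and has variance $\rho_{\min}$. Given $\mathbf w$, therefore, $y\sim\mathcal{CN}(\mathbf d^H\mathbf w,\rho_{\min})$.

The reflection $\mathbf U$ maps $(y,\mathbf w)$ to $(y,-\mathbf w)$. It preserves the law of $\mathbf w$ and reverses the sign of the conditional mean. By (2), the Kullback–Leibler divergence per snapshot between the original and reflected laws is

$$\frac{4\,\mathbf d^H\mathbf R\mathbf d}{\rho_{\min}}=\frac{4(\rho(\mathbf a)-\rho_{\min})}{\rho_{\min}} .$$

By Pinsker's inequality, the total variation distance for $n$ snapshots is at most $v=\sqrt{2n(\rho(\mathbf a)-\rho_{\min})/\rho_{\min}}$.

Since $\mathbf a=(\mathbf h+\mathbf U\mathbf h)/2$, convexity gives $\max\{\rho(\mathbf h),\rho(\mathbf U\mathbf h)\}\ge\rho(\mathbf a)$. By equivariance, $\mathbf U\mathbf h$ is the output of the rule on the reflected data. Hence $2\,\mathbb P\{\rho(\mathbf h)\ge\rho(\mathbf a)\}+v\ge1$, which is the assertion. ∎
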